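# Tolerance thresholds and non-Gaussian phases for ABC posteriors conditional on maximum pseudo-likelihood estimates in discrete models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate Bayesian computation (ABC) with a maximum pseudo-likelihood estimate (MPLE) as summary statistic, when the pseudo-score for $q$ parameters is an affine function of $d>q$ integer counts. We assume a local limit theorem for the counts, a tail bound, and an analytic nondegenerate pseudo-score. If the MPLE is inefficient and the true parameter meets an explicit irrationality condition, the usual normal limit holds in total variation if and only if the tolerance satisfies $n^{-(d+q)/(2q)}\ll\epsilon_n\ll n^{-1/2}$. For $q=1$ we also treat the parameters that violate this condition. They have whole polynomial ranges of tolerances in which the limits are discrete mixtures of normal laws. The assumptions are verified for the planar Ising model above its critical temperature.

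*Keywords:* Approximate Bayesian computation, Bernstein–von Mises theorem, Diophantine approximation, Ising model.

## 1. Introduction

Approximate Bayesian computation retains the simulated parameters whose summary statistic falls within a tolerance $\epsilon$ of the observed one. When dependence makes the likelihood intractable, a natural summary is the MPLE (Besag, 1975). Soubeyrand and Haon-Lasportes (2015, Theorem 1) gave a Bernstein–von Mises (BvM) theorem for this choice: as $n\to\infty$ and $\epsilon\to0$, the ABC posterior becomes normal, with the MPLE as mean and the asymptotic covariance of the MPLE as covariance. They assume that the MPLE has an asymptotically normal density.

Later work identified the upper limit $\epsilon_n\ll n^{-1/2}$ for such a theorem. Li and Fearnhead (2018) obtain convergence in total variation from a bound on the density of the summary. Frazier et al. (2018) assume that the summary has Gaussian small-ball probabilities, or Gaussian point masses like those of a lattice sum. Lawless et al. (2023) allow heterogeneous rates, again under a small-ball condition. At $\epsilon=0$, Clarke and Ghosh (1995) and Yuan and Clarke (2004) rely on local limit theorems for the summary.

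These results do not settle the case of discrete Markov random fields, which are a principal application of pseudo-likelihood. There the MPLE is a nonlinear function of several counts. It has no density, and its values do not form a lattice.

Here we assume nothing about the fine-scale distribution of the MPLE. We assume instead that the counts obey a local limit theorem, together with a tail bound and a nondegeneracy condition on the given pseudo-likelihood. Theorem 1 then gives the exact range of tolerances in which the BvM theorem holds, for an inefficient MPLE and under an irrationality condition on the true parameter. Theorem 2 removes the irrationality condition for a scalar parameter, and finds additional phases with non-Gaussian limits.

For example, consider the zero-field Ising model on a planar torus with $n$ sites and $0<\beta_0<\beta_c$.

- If $e^{4\beta_0}$ is irrational, the BvM theorem holds exactly when $n^{-2}\ll\epsilon_n\ll n^{-1/2}$.
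- If $e^{4\beta_0}$ is rational, it holds for $n^{-1}\ll\epsilon_n\ll n^{-1/2}$, but all limits are non-normal for $n^{-2}\ll\epsilon_n\ll n^{-3/2}$.

Random lattices appear in the work of Dolgopyat and Fernando (2023) on sums of independent variables with generic atoms. In our problem the coefficients are not generic: they are fixed by the model and evaluated at the MPLE itself. We control them with the nondivergence estimate of Kleinbock and Margulis (1998), used on shrinking windows like those of Shah and Yang (2018), and with an induction on scales.

## 2. Main notations

The data have law $P_\theta$, which depends on $n$, with $\theta\in\Theta\subset\mathbb R^q$ and prior density $\pi$. The true value $\theta_0$ is interior to $\Theta$, and $P=P_{\theta_0}$. If $\hat\theta$ is the observed MPLE and $\hat\theta^{\rm sim}$ a simulated one, the ABC posterior with tolerance $\epsilon_n\ge0$ has density proportional to
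$$\pi(\theta)\,P_\theta(|\hat\theta^{\rm sim}-\hat\theta|\le\epsilon_n).$$
Let $\Pi_n$ be the law of $\sqrt n(\theta-\hat\theta)$ under this posterior.

Distances between probability measures are in total variation. We write $\phi_{\mu,\Sigma}$ for a normal density, $\phi$ for a standard one, and $a_n\ll b_n$ when $a_n/b_n\to0$. The positive constants $K$ and $\gamma$ may change from line to line. A subspace of $\mathbb R^d$ is *rational* if it is spanned by integer vectors.

The MPLE is a function of counts $N_n\in\mathbb Z^d$, with $d>q$. For a deterministic centering $m_n$, put
$$Z_n=\frac{N_n-m_n}{\sqrt n},\qquad S_n=\sqrt n(\hat\theta-\theta_0).$$
Sums over $z$ run over the grid $(\mathbb Z^d-m_n)/\sqrt n$.

**(A1)** Near $\theta_0$ the pseudo-score is
$$U_n(\theta)=\Psi(\theta)(N_n-m_n)+nF_n(\theta).$$
Here $\Psi$ is a real-analytic $q\times d$ matrix. The functions $F_n$ are deterministic and $C^1$, with $F_n(\theta_0)=0$, and $\nabla F_n(\theta_n)\to-H$ whenever $\theta_n\to\theta_0$, where $H$ is invertible. For each $R$ and large $n$, the MPLE is the root of $U_n$ near $\theta_0$ when $|Z_n|\le R$.

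This root exists and is unique, because $\theta\mapsto\theta+H^{-1}U_n(\theta)/n$ contracts a small fixed ball. It lies within $O(n^{-1/2})$ of $\theta_0$.

**(A2)** There are a positive definite $\Sigma$ and a $d\times q$ matrix $D$ with $\Psi(\theta_0)D=H$ such that, for each $u\in\mathbb R^q$,
$$\sum_z\left|P_{\theta_0+u/\sqrt n}(Z_n=z)-n^{-d/2}\phi_{Du,\Sigma}(z)\right|\to0 .$$

**(A3)** The prior is continuous and positive at $\theta_0$, and for each $R$,
$$\lim_{M\to\infty}\limsup_n\ n^{q/2}\int_{\sqrt n|\theta-\theta_0|>M}P_\theta(|S_n|\le R)\,\pi(\theta)\,d\theta=0 .$$

For a nonzero subspace $W\subset\mathbb R^d$ and $1\le i\le\min(q,\dim W)$, let $o_i(W)\in[0,\infty]$ be the least order of vanishing at $\theta_0$ among the $i\times i$ minors of $\Psi(\theta)|_W$. Set
$$e(W)=\max_i\{id/q-o_i(W)\}-\dim W .$$

**(A4)** (Nondegeneracy.) $e(W)\ge0$ for every nonzero $W$.

**(A5)** (Irrationality.) $e(W)>0$ for every rational $W$ with $0<\dim W<d$.

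For $q=1$, (A4) follows from a nonzero Wronskian; see Theorem 2.

Let $A=H^{-1}\Psi(\theta_0)$. The asymptotic covariance of the MPLE is $V=A\Sigma A'$, and the information in the counts is $\mathcal I=D'\Sigma^{-1}D$. Choose a $(d-q)\times d$ matrix $C$ with $CD=0$ and $C\Sigma C'=\mathrm{Id}$. Since $AD=\mathrm{Id}$, the map $Jz=(Az,Cz)$ is invertible, and $\mathcal I^{-1}D'\Sigma^{-1}=A+BC$ for some matrix $B$.

If $z\sim\mathcal N(Du,\Sigma)$, then $Cz\sim\mathcal N(0,\mathrm{Id})$ and $(A+BC)z\sim\mathcal N(u,\mathcal I^{-1})$ are independent. Therefore
$$\phi_{Du,\Sigma}(z)=|\det J|\,\phi(Cz)\,\phi_{Az+BCz,\,\mathcal I^{-1}}(u),\qquad V=\mathcal I^{-1}+BB'. \tag{1}$$
We call the MPLE *inefficient* if $B\neq0$, and we put $Y_n=CZ_n$.

Let $s_n(z)$ be the value of $S_n$ when $Z_n=z$. At bounded grid points that cannot occur, define it by the same root. Put $A_n(s)=H^{-1}\Psi(\theta_0+s/\sqrt n)$. The function
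$$s\mapsto n^{-1/2}H^{-1}U_n(\theta_0+s/\sqrt n)=A_n(s)z+a_n(s),$$
with $a_n$ deterministic and $a_n(0)=0$, vanishes at $s_n(z)$ and has derivative $-\mathrm{Id}+o(1)$. Hence, uniformly for bounded $z$ and $s$,
$$s_n(z)-s=(\mathrm{Id}+o(1))\{A_n(s)z+a_n(s)\},\qquad s_n(z)=Az+o(1). \tag{2}$$
Fix $R_n\to\infty$ so slowly that (2) is uniform for $|z|,|s|\le R_n$.

Finally, let $\eta_n=\sqrt n\,\epsilon_n$ and $\eta_n^*=n^{-d/(2q)}$. For $0<\eta\le1$ define
$$G_n(s,\eta)k=n^{-1/2}\big(A_n(s)k/\eta,\ Ck\big),\qquad \Lambda_n(s,\eta)=G_n(s,\eta)\mathbb Z^d .$$
Points of this lattice are written $(\xi,\zeta)\in\mathbb R^q\times\mathbb R^{d-q}$. Suppose that $Z_n$ is bounded, $z=Z_n+k/\sqrt n$, $|z|\le R_n$ and $(\xi,\zeta)=G_n(S_n,\eta)k$. Then (2) gives
$$s_n(z)-S_n=\eta(\mathrm{Id}+o(1))\xi,\qquad Cz=Y_n+\zeta. \tag{3}$$

## 3. Posterior conditional on the accepted counts

We first express $\Pi_n$ as a normal mixture. For a law $\Gamma$ on $\mathbb R^{d-q}$, put
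$$\mathcal M(\Gamma)=\int\mathcal N(By,\mathcal I^{-1})\,\Gamma(dy).$$
Call $z$ *accepted* if $|s_n(z)-S_n|\le\eta_n$. Let $\Gamma_n$ be the law of $Cz$ when $z$ is drawn among the accepted points with $|z|\le R_n$, with weights $\phi(Cz)$.

**Lemma 1** (Mixture representation). *Assume (A1)–(A3) and $\eta_n\to0$. Then $\|\Pi_n-\mathcal M(\Gamma_n)\|\to0$ in probability. Moreover, the posterior law of $\sqrt n(\theta-\hat\theta)$ given $N_n$ is within $o_P(1)$ of $\mathcal N(BY_n,\mathcal I^{-1})$.*

No rate is needed in (A2), however small the tolerance is. This comes from a covering inequality familiar in kernel regression (Devroye and Wagner, 1980).

*Proof.* Define
$$f_n(u,z)=\frac{\pi(\theta_0+u/\sqrt n)}{\pi(\theta_0)}P_{\theta_0+u/\sqrt n}(Z_n=z),\qquad g_n(u,z)=n^{-d/2}\phi_{Du,\Sigma}(z)\mathbf 1\{|z|\le R_n\}.$$
Regard $\mu_n(z)=\int f_n\,du$ and $r_n(z)=\int|f_n-g_n|\,du$ as measures on the grid. For every $R$,
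$$r_n\{z:|s_n(z)|\le R\}\to0. \tag{4}$$
Indeed, the contribution of $|u|\le M$ tends to zero by (A2) and dominated convergence. For $|u|>M$, the contribution of $f_n$ is controlled by (A3). By (2), that of $g_n$ has upper limit at most
$$\int_{|Az|\le R+1}\int_{|u|>M}\phi_{Du,\Sigma}(z)\,du\,dz,$$
which tends to zero as $M\to\infty$ by (1).

Let $\mathcal A(z)$ be the accepted set when $z$ is observed. Replacing $f_n$ by $g_n$ changes the ABC posterior by at most
$$\delta_n(z)=r_n(\mathcal A(z))/\mu_n(\mathcal A(z)).$$
A ball of radius $\eta_n$ in $\mathbb R^q$ can be split into $K=K(q)$ sets of diameter at most $\eta_n$. If $s_n(z)$ lies in one of these sets, then $\mathcal A(z)$ contains the whole preimage of that set. So, for each $z'$,
$$\sum_{z\in\mathcal A(z')}\frac{\mu_n(z)}{\mu_n(\mathcal A(z))}\le K,$$
where terms with $\mu_n(z)=0$ are omitted. Exchanging sums and using (4),
$$\sum_{|s_n(z)|\le R}\mu_n(z)\delta_n(z)\le K\,r_n\{|s_n|\le R+1\}\to0 .$$

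Thus, for any $R$ and $\delta>0$, the set $\mathcal B_n$ of points $|z|\le R$ with $\delta_n(z)>\delta$ or $\mu_n(z)=0$ satisfies $\mu_n(\mathcal B_n)\to0$. By (1), $\mu_n(z)\ge\gamma n^{-d/2}-r_n(z)$ for $|z|\le R$. Hence $n^{-d/2}\#\mathcal B_n\to0$, and (A2) gives $P(Z_n\in\mathcal B_n)\to0$.

We may therefore use $g_n$. By (1), the resulting law of $u-S_n$ is a mixture of the laws $\mathcal N(Az-S_n+BCz,\mathcal I^{-1})$ with weights $\phi(Cz)$. By (2), $Az-S_n=o(1)$ uniformly over the points involved. This proves the first claim. The same argument with $\mathcal A(z)=\{z\}$ proves the second. ∎

The closed subgroups of $\mathbb R^d$ form a compact metrizable space under the Chabauty topology. In it, $\Lambda_n\to\mathcal G$ means that each point of $\mathcal G$ is a limit of points of $\Lambda_n$, and that each accumulation point of a sequence of points of $\Lambda_n$ lies in $\mathcal G$. Let $\nu_{\mathcal G}$ be a Haar measure on $\mathcal G$. Let $\Gamma_{\mathcal G,y}$ be the law of $y+\zeta$ under the probability measure proportional to
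$$\mathbf 1\{|\xi|\le1\}\,\phi(y+\zeta)\,\nu_{\mathcal G}(d\xi,d\zeta).$$

**Lemma 2** (Limit of the mixture). *Assume (A1), (A2) and $0<\eta_n\to0$. Consider a deterministic sequence of observations with $Z_n\to z$ and $\Lambda_n(S_n,\eta_n)\to\mathcal G$. If $\nu_{\mathcal G}\{|\xi|=1\}=0$, then $\|\mathcal M(\Gamma_n)-\mathcal M(\Gamma_{\mathcal G,Cz})\|\to0$.*

Through Skorokhod's representation, the lemma also applies to random sequences that converge in distribution.

*Proof.* Normalize the counting measure of the lattice so that the closed ball of radius $1/2$ at the origin has mass one. By the group property, every ball of radius $1/4$ has mass at most one. So these measures have vague limit points. Each limit point is nonzero, is carried by $\mathcal G$ and is invariant under $\mathcal G$, hence is a Haar measure.

By (3), the points entering $\Gamma_n$ satisfy $|\xi|\le1+o(1)$. Within any bounded set they include all lattice points with $|\xi|\le1-o(1)$. The bound on small balls makes the weighted mass of large $|\zeta|$ uniformly negligible. Thus $\Gamma_n\to\Gamma_{\mathcal G,Cz}$ weakly. The mixture densities then converge pointwise, and Scheffé's lemma concludes. ∎

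## 4. Lattice attached to an MPLE

For a lattice $\Lambda$, let $\lambda(\Lambda)$ be the length of a shortest nonzero vector, and let $\varrho(\Lambda)$ be its covering radius in its span. Both quantities are nonincreasing in $\eta$ for $\Lambda_n(s,\eta)$. In rank $d$, Minkowski's second theorem gives
$$\varrho(\Lambda)\le K\operatorname{covol}(\Lambda)\,\lambda(\Lambda)^{1-d}. \tag{5}$$

A function $f$ is *$(K,\alpha)$-good* on an open set if, for each ball $\mathcal B$ in that set and each $\rho>0$,
$$\operatorname{Leb}\{x\in\mathcal B:|f(x)|<\rho\sup\nolimits_{\mathcal B}|f|\}\le K\rho^\alpha\operatorname{Leb}(\mathcal B).$$
We use two results of Kleinbock and Margulis (1998).

* By their Proposition 3.4 and Lemma 3.1, the members of a finite-dimensional space of analytic functions are good, with common constants, on one neighborhood of $\theta_0$. The same holds for maxima of their absolute values.
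* Their Theorem 5.2 concerns a ball $\mathcal B\subset\mathbb R^q$ and a continuous map $h:3^d\mathcal B\to\mathrm{GL}_d(\mathbb R)$. Let $0<\gamma\le1/d$. Suppose that, for each nonzero wedge product $w$ of integer vectors, the maximum norm of $h(\cdot)w$ is $(K,\alpha)$-good on $3^d\mathcal B$ and has supremum at least $\gamma$ on $\mathcal B$. Then, with $K'=K'(K,\alpha,d,q)$,
$$\operatorname{Leb}\{x\in\mathcal B:\lambda(h(x)\mathbb Z^d)<\rho\}\le K'(\rho/\gamma)^\alpha\operatorname{Leb}(\mathcal B). \tag{6}$$

Below, convergence and boundedness *in measure* are the analogues of convergence and boundedness in probability, for Lebesgue measure on bounded sets of values of $s$.

**Lemma 3** (Lattice at a typical point). *Assume (A4) and $0<\eta_n\le1$.*

*(a) Both $1/\lambda(\Lambda_n(s,\eta_n^*))$ and $\varrho(\Lambda_n(s,\eta_n^*))$ are bounded in measure.*

*(b) If $\eta_n\ll\eta_n^*$, then $\lambda(\Lambda_n(s,\eta_n))\to\infty$ in measure.*

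*(c) If (A5) holds and $\eta_n\gg\eta_n^*$, then $\varrho(\Lambda_n(s,\eta_n))\to0$ in measure.*

Uniformly for bounded $s$ and $\eta\le1$, we have
$$|G_n(s,\eta)k|\asymp n^{-1/2}\{|\Psi(\theta_0+s/\sqrt n)k|/\eta+|k|\}. \tag{7}$$
So the lemma concerns $\Psi$ alone. It applies to any analytic $q\times d$ matrix of rank $q$ at $\theta_0$, including the case $d=q$.

*Proof.* Put $L=\sqrt n$ and $\theta=\theta_0+s/L$. Let $w=k_1\wedge\dots\wedge k_j\ne0$, and let $W$ be the span of its factors.

By (7), all singular values of $LG_n(s,\eta)|_W$ are at least $\gamma$. They are also at least $\gamma/\eta$ times the corresponding singular values of $\Psi(\theta)|_W$. Hence, for any $i\times i$ minor $m(\theta)$ of $\Psi(\theta)|_W$ in an orthonormal basis of $W$,
$$|G_n(s,c\eta_n^*)w|\ge\gamma c^{-i}L^{id/q-j}|m(\theta)|\,|w|. \tag{8}$$

Suppose that $m$ has a nonzero Taylor coefficient of degree $o$ at $\theta_0$. As a function of $s$, it equals a polynomial of degree at most $o$, with one coefficient of size at least $\gamma L^{-o}$, plus $O(L^{-o-1})$. Norms on such polynomials are equivalent, so $\sup_{|s|\le1}|m|\ge\gamma L^{-o}$ for large $n$. This bound is uniform over nearby orthonormal frames.

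By (A4) and compactness of the set of frames, we obtain, for fixed $c$, large $n$ and all $w$,
$$\sup_{|s|\le1}|G_n(s,c\eta_n^*)w|\ge\gamma\min(c^{-1},c^{-q})\,|w|, \tag{9}$$
with $\gamma$ independent of $c$.

The coordinates of $G_n(s,\eta)w$ are linear combinations of $1$ and the minors of $\Psi(\theta)$. So the goodness hypothesis of (6) holds on any bounded set of values of $s$, for large $n$, with fixed constants.

For $c\le1$, (9) allows us to apply (6) to $h=c^{1/d}G_n(\cdot,c\eta_n^*)$. For $R\ge1$ and large $n$ this gives
$$\operatorname{Leb}\{|s|\le R:\lambda(\Lambda_n(s,c\eta_n^*))<\rho c^{-1/d}\}\le KR^q\rho^\alpha .$$
The covolume of $\Lambda_n(s,\eta_n^*)$ tends to $|\det J|$, so $c=1$ and (5) give (a). Monotonicity in $\eta$ gives (b), on letting $c\to0$ and then $\rho\to0$.

For (c), fix $c\ge1$ and take $h=c^{q/d}G_n(\cdot,c\eta_n^*)$, so that $|\det h|\to|\det J|$. For each integer $w$ of degree less than $d$, (A5) and (8) give $\sup_{|s|\le1}|h(s)w|\to\infty$. This divergence is uniform in $w$, by (9) and because only finitely many integer $w$ have bounded norm.

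So (6) applies for $n\ge n_0(c,R)$, with constants independent of $c$. By (5) and monotonicity,
$$\varrho(\Lambda_n(s,\eta_n))\le Kc^{-q/d}\rho^{1-d}$$
for large $n$, outside a subset of $\{|s|\le R\}$ of measure at most $KR^q\rho^\alpha$. Let $c\to\infty$ and then $\rho\to0$. ∎

The variable $S_n$ is discrete, so it could in principle fall in the exceptional sets of Lemma 3. The next lemma excludes this, without using (A5).

**Lemma 4** (Lattice at the MPLE). *Assume (A1), (A2) and (A4). There are random vectors $\bar S_n=S_n+o(1)$ such that $P(\bar S_n\in\mathcal B_n)\to0$ whenever $\operatorname{Leb}(\mathcal B_n)\to0$, and*
$$G_n(S_n,\eta_n)=(\mathrm{Id}+o_P(1))\,G_n(\bar S_n,\eta_n)\qquad\text{if }\ n^{-1/8}\eta_n^*\le\eta_n\le1 .$$
*For such $\eta_n$, the conclusions of Lemma 3 therefore hold in probability at $s=S_n$.*

*Proof.* For bounded $s$ and $s'$, the definition of $G_n$ gives
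$$G_n(s',\eta)=\Big\{\mathrm{Id}+O\Big(\frac{|s-s'|}{\sqrt n\,\eta}\Big)\Big\}G_n(s,\eta). \tag{10}$$
Let $\omega$ be uniform on the unit ball of $\mathbb R^q$ and independent of the data. Put $S_n^{(i)}=S_n+n^{-i/4}\omega$. We show by induction on the integer $i\le2d/q$ that $P(S_n^{(i)}\in\mathcal B_n)\to0$ whenever $\operatorname{Leb}(\mathcal B_n)\to0$. For $i=0$ the density is bounded, so the claim holds.

Assume the claim for $i-1$, and let $\eta=n^{-i/4}\ge\eta_n^*$. By Lemma 3(a) and monotonicity, $\varrho(\Lambda_n(S_n^{(i-1)},\eta))=O_P(1)$. By (10), the same holds at $S_n^{(i)}$.

By (A2), the law of $S_n^{(i)}$ restricted to $\{|Z_n|\le R\}$ is within $o(1)$ in total variation of a measure with density at most
$$K\eta^{-q}n^{-d/2}\,\#\{z:|z|\le R,\ |s_n(z)-s|\le\eta\}.$$
By (2), the injective map $z\mapsto(\{A_n(s)z+a_n(s)\}/\eta,\,Cz)$ sends the counted points into a bounded part of a translate of $\Lambda_n(s,\eta)$. This lattice has covolume of order $\eta^{-q}n^{-d/2}$. If its covering radius is at most $M$, the Voronoi cells of the counted points lie in a bounded set. Comparing volumes bounds the density at $s$ by a constant $K_{M,R}$. Hence
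$$P(S_n^{(i)}\in\mathcal B_n)\le P(|Z_n|>R)+P\{\varrho(\Lambda_n(S_n^{(i)},\eta))>M\}+K_{M,R}\operatorname{Leb}(\mathcal B_n)+o(1).$$
This completes the induction.

Take $\bar S_n=S_n^{(i)}$ with $i=\lfloor2d/q\rfloor$. Then $|\bar S_n-S_n|\le n^{1/4}\eta_n^*$, and (10) concludes. ∎

## 5. Approximate posterior conditional on an MPLE

The BvM property under study is
$$\|\Pi_n-\mathcal N(0,V)\|\to0\quad\text{in probability.} \tag{11}$$

**Theorem 1** (Exact range of asymptotic normality). *Assume (A1)–(A4), and let $\epsilon_n^*=n^{-(d+q)/(2q)}$.*

*(i) If (A5) holds and $\epsilon_n^*\ll\epsilon_n\ll n^{-1/2}$, then (11) holds.*

*(ii) If $0\le\epsilon_n\ll\epsilon_n^*$, then $\|\Pi_n-\mathcal N(BY_n,\mathcal I^{-1})\|\to0$ in probability. The ABC posterior is then within $o_P(1)$ of the posterior given $N_n$.*

*(iii) If the MPLE is inefficient, then (11) implies $\epsilon_n^*\ll\epsilon_n\ll n^{-1/2}$.*

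For an inefficient MPLE under (A5), parts (i) and (iii) give a necessary and sufficient condition. It holds at a fixed parameter, along all sample sizes, and has no logarithmic gap. Part (ii) shows that letting $\epsilon\to0$ before $n\to\infty$ yields the covariance $\mathcal I^{-1}$ in place of $V$. The failure of (11) at large tolerances is the known effect described by Frazier et al. (2018) and Li and Fearnhead (2018).

*Proof.* (i) By Lemmas 3(c) and 4, $\Lambda_n(S_n,\eta_n)\to\mathbb R^d$ in probability. For every $y$, the law $\Gamma_{\mathbb R^d,y}$ is standard normal. Lemmas 1 and 2, together with (1), give (11).

(ii) Let $0<\eta\le1$. By (3), with probability tending to one, the weight of the observed point $z=Z_n$ in $\Gamma_n$ is at least
$$\phi(Y_n)\Big/\sum_{(\xi,\zeta)\in\Lambda_n(S_n,\eta),\ |\xi|\le2\eta_n/\eta}\phi(Y_n+\zeta). \tag{12}$$
Take $\eta=\max(\eta_n,n^{-1/8}\eta_n^*)$. By Lemmas 3(b) and 4, the shortest vector of this lattice tends to infinity in probability. So (12) tends to one, and Lemma 1 gives both assertions.

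(iii) First suppose that $\eta_n/\eta_n^*$ is bounded along a subsequence. Take $\eta=\eta_n^*$ in (12). By Lemmas 3(a) and 4, this weight is bounded away from zero in probability.

If (11) held, we could select observations such that $\mathcal M(\Gamma_n)\to\mathcal N(0,V)$ while each $\Gamma_n$ has an atom of mass at least $\gamma$. Dividing characteristic functions by that of $\mathcal N(0,\mathcal I^{-1})$, the image of $\Gamma_n$ under $B$ would converge weakly to $\mathcal N(0,BB')$. This law has no atom because $B\ne0$, a contradiction.

Next suppose that $\eta_n\to\eta\in(0,\infty]$ along a subsequence, and consider observed values $S_n\to s$. By (A2) and (2), the acceptance probability at $\theta_0+u/\sqrt n$ tends to the $\mathcal N(u,V)$-probability of the ball with center $s$ and radius $\eta$.

If $\eta<\infty$, dominated convergence and (A3) show that $\Pi_n$ tends to $\mathcal N(0,V)$ convolved with the uniform law on a ball of radius $\eta$. If $\eta=\infty$, the normalizing integral over $u$ diverges by Fatou's lemma, so $\Pi_n$ gives vanishing mass to bounded sets. In both cases (11) fails. ∎

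We now remove (A5) when $q=1$. Suppose that the Wronskian of $\Psi$ is nonzero at $\theta_0$, which means that $\Psi(\theta_0),\dots,\Psi^{(d-1)}(\theta_0)$ are linearly independent. For $0\le j\le d$ let
$$W_j=\{k\in\mathbb R^d:\Psi^{(i)}(\theta_0)k=0\text{ for all }i<j\},\qquad \mathcal R=\{j:W_j\text{ is rational}\}.$$
The set $\mathcal R$ always contains $0$ and $d$. For $j<d$, the subspace $E_j=CW_{j+1}$ has codimension $j$ in $\mathbb R^{d-1}$. Let $P_j$ be the orthogonal projection onto it.

**Theorem 2** (Phases for a scalar parameter). *Let $q=1$. Assume (A1)–(A3) and a nonzero Wronskian at $\theta_0$. Then (A4) holds, and (A5) holds if and only if $\mathcal R=\{0,d\}$.*

*Whatever $\mathcal R$ is, let $j<j'$ be consecutive elements of it, and let*
$$n^{-(j'+1)/2}\ll\epsilon_n\ll n^{-(j+1)/2}.$$

*(a) If $j=0$, then (11) holds.*

*(b) If $j\ge1$, every subsequence has a further subsequence along which $\Pi_n$ converges in distribution, for the total variation metric, to a mixture*
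$$\sum_{y\in y_0+\Delta}\phi(y)\,\mathcal N\big(By,\ \mathcal I^{-1}+BP_jB'\big)\Big/\sum_{y\in y_0+\Delta}\phi(y). \tag{13}$$
*Here $y_0\in E_j^\perp$ is random, and $\Delta$ is a random lattice of full rank in $E_j^\perp$. This mixture equals $\mathcal N(0,V)$ if $B$ vanishes on $E_j^\perp$. Otherwise it is not a normal law.*

If $\mathcal R\ne\{0,d\}$, then $\Psi(\theta_0)k=0$ for some integer $k\neq0$. On an interval where the Wronskian does not vanish, this happens at only countably many points. Section 6 shows that these points can be dense.

*Proof.* For $W\ne\{0\}$, the order $o=o_1(W)$ is the largest index with $W\subset W_o$. So $e(W)=\dim W_o-\dim W\ge0$, with equality only when $W=W_o$. This proves the claims about (A4) and (A5).

Put $L=\sqrt n$ and $\theta=\theta_0+s/L$. Then $\eta_n^*=L^{-d}$ and $L^{-j'}\ll\eta_n\ll L^{-j}$. On $W_j$ we can write $\Psi(\theta)=(\theta-\theta_0)^j\tilde\Psi(\theta)$, where $\tilde\Psi$ is analytic and $\ker\tilde\Psi(\theta_0)=W_{j+1}$. Abbreviate $G=G_n(s,\eta_n)$ and $G^*=G_n(s,\eta_n^*)$.

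*Step 1: the sublattice $G(W_j\cap\mathbb Z^d)$ becomes dense in its span.* Write $W_j=W'\oplus W_{j'}$ with $W'$ rational. By (7), a fixed basis of $W_{j'}\cap\mathbb Z^d$ is mapped by $G$ to vectors of length $O(L^{-j'-1}/\eta_n+L^{-1})=o(1)$.

The restriction of $\tilde\Psi$ to $W'$ has a nonzero Wronskian in dimension $j'-j$. Its intermediate subspaces are $W_i\cap W'$ for $j<i<j'$. None of them is rational, since $W_i=(W_i\cap W')\oplus W_{j'}$. So this restriction satisfies (A4) and (A5).

Apply Lemma 3(c) to it, with $L^j\eta_n\gg L^{-(j'-j)}$ in place of $\eta_n$. For bounded $s$, the corresponding norm (7) dominates $|Gk|$ on $W'$ up to a constant. Hence $\varrho(G(W_j\cap\mathbb Z^d))\to0$ in measure. By Lemma 4, this also holds in probability at $s=S_n$. When $j=0$, part (a) now follows as in Theorem 1(i).

*Step 2: the other lattice points stay away from $GW_j$.* On $W_j$, the map $LG^*$ has one row of size $O(L^{d-j})$ and bounded remaining rows. Since $\dim W_j=d-j$, the lattice $G^*(W_j\cap\mathbb Z^d)$ has bounded covolume. For an integer $k\notin W_j$, apply Minkowski's theorem to the lattice obtained by adjoining $G^*k$. This gives
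$$\operatorname{dist}(G^*k,G^*W_j)\ge\gamma\,\lambda(G^*\mathbb Z^d)^{d-j+1}.$$

Fix $v\in W_j\setminus W_{j+1}$, so that $|\Psi(\theta)v|\ge\gamma|s/L|^j$. For real $k$ and $s\ne0$, put
$$k'=k-\frac{\Psi(\theta)k}{\Psi(\theta)v}\,v .$$
Then $k'\in k+W_j$ and $\Psi(\theta)k'=0$. Since $L^j\le1/\eta_n$, (7) gives $|G^*k'|\le K(1+|s|^{-j})|Gk|$. Minimizing over a coset of $W_j$,
$$\operatorname{dist}(Gk,GW_j)\ge\gamma(1+|s|^{-j})^{-1}\lambda(G^*\mathbb Z^d)^{d-j+1}\qquad(k\in\mathbb Z^d\setminus W_j).$$
At $s=S_n$ the right side is bounded away from zero in probability, by Lemmas 3(a) and 4 and because $S_n$ converges in distribution to $\mathcal N(0,V)$.

*Step 3: the limit group.* Let $s$ tend to a nonzero limit. The space $GW_j$ contains $\{0\}\times C\ker\tilde\Psi(\theta)$, which tends to $\{0\}\times E_j$. It also contains $Gv$, whose direction tends to the first axis because $L^j\eta_n\to0$. Counting dimensions, $GW_j\to\mathbb R\times E_j$.

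Take a subsequence along which $Z_n$, $\Lambda_n(S_n,\eta_n)$ and $\lambda(\Lambda_n(S_n,\eta_n^*))$ converge jointly in distribution, and use Skorokhod's representation. By Step 1, the limit group $\mathcal G$ contains $\mathbb R\times E_j$. By Step 2, it is discrete modulo this subspace. It has finite covering radius by (5) and monotonicity. Hence
$$\mathcal G=\mathbb R\times(E_j\oplus\Delta)$$
for a lattice $\Delta$ of full rank in $E_j^\perp$.

Under $\Gamma_{\mathcal G,y}$, the component in $E_j$ is standard normal. It is independent of the component in $E_j^\perp$, which has weights $\phi$ on a translate of $\Delta$. Lemmas 1 and 2 give (13).

If $B$ vanishes on $E_j^\perp$, then (13) equals $\mathcal N(0,V)$ by (1). Otherwise it is a normal law convolved with a discrete law having at least two atoms. Dividing characteristic functions shows that such a convolution is not normal. ∎

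Appendix A gives the limit at the threshold $\epsilon_n\asymp\epsilon_n^*$ itself, for $q=1$ and almost every $\theta_0$.

## 6. Example

Consider spins $\sigma_i=\pm1$ on the torus $(\mathbb Z/\ell\mathbb Z)^2$, with $n=\ell^2$ and
$$P_\theta(\sigma)\propto\exp\Big(\beta\sum_{i\sim j}\sigma_i\sigma_j+h\sum_i\sigma_i\Big).$$
Let $x_i$ be the sum of the four neighbors of site $i$. Put $Q=\sum_i\sigma_ix_i$ and $n_x=\#\{i:x_i=x\}$ for $x\in\{0,\pm2,\pm4\}$. Besag's log-pseudo-likelihood is
$$\beta Q+\sum_xn_x\{hx/4-\log(2\cosh(h+\beta x))\}. \tag{14}$$

If $h=0$ is known, the counts are $(Q,\,n_2+n_{-2},\,n_4+n_{-4})$, so $(q,d)=(1,3)$. If $\theta=(h,\beta)$, they are $Q$ and the $n_x$, subject to $\sum_x n_x=n$, so $(q,d)=(2,5)$. In both cases the counts are sufficient.

Let $\Theta$ be compact and convex, with $\theta_0$ in its interior. Let $\pi$ be bounded, and continuous and positive at $\theta_0$. The MPLE maximizes (14) over $\Theta$, with ties broken using only the counts. Write $\beta_c=\frac12\log(1+\sqrt2)$.

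**Corollary 1** (Ising model). *Let $0<\beta_0<\beta_c$.*

*(a) If $h=0$ is known and $e^{4\beta_0}$ is irrational, then (11) holds if and only if $n^{-2}\ll\epsilon_n\ll n^{-1/2}$.*

*(b) If $h=0$ is known and $e^{4\beta_0}$ is rational, then (11) holds for $n^{-1}\ll\epsilon_n\ll n^{-1/2}$. For $n^{-2}\ll\epsilon_n\ll n^{-3/2}$, every subsequential limit of $\Pi_n$ is almost surely non-normal.*

*(c) If both parameters are unknown then, for almost every $(h_0,\beta_0)$, (11) holds if and only if $n^{-7/4}\ll\epsilon_n\ll n^{-1/2}$.*

*If $\epsilon_n\ll n^{-2}$ in (a) or (b), or $\epsilon_n\ll n^{-7/4}$ in (c), the ABC posterior is within $o_P(1)$ of the posterior given all the data.*

For instance, with $\epsilon_n=n^{-7/4}$ and $h=0$ known, the normal limit holds at $\beta_0=0.17$ and fails at $\beta_0=\frac14\log2\approx0.173$.

*Proof.* Appendix B verifies (A1)–(A3) after a rational affine change of the counts, which does not affect (A4), (A5) or $\mathcal R$. It also shows that $D'\Sigma^{-1}=T$, where $T$ is the rational matrix expressing the canonical statistic in terms of the counts. So $B=0$ would force $\ker\Psi(\theta_0)=\ker T$.

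*One parameter.* With $t=\tanh2\beta\in(0,1)$,
$$\Psi=\Big(1,\ -2t,\ -\frac{8t}{1+t^2}\Big),$$
while $T$ is proportional to $(1,0,0)$. So $B\ne0$. The second derivative of $t/(1+t^2)$ is $2t(t^2-3)/(1+t^2)^3\neq0$, so the Wronskian is nonzero.

The number $t$ is rational exactly when $e^{4\beta}$ is, and then $\mathcal R=\{0,1,2,3\}$. Conversely, if $W_1$ is rational, so is $t$. If $W_2$ is rational, then $t$ is a multiple root of a nonzero rational polynomial of degree at most three, so $t$ is again rational. Theorems 1 and 2 give (a) and (b), since $E_2=\{0\}$.

*Two parameters.* Write $k=(k_Q,(k_x))$ with $\sum_xk_x=0$. Then $\Psi(\theta)k$ is the gradient of (14) with $k$ in place of the counts. Let $\mathcal H_k$ be the corresponding Hessian at $\theta_0$.

The linear map $k\mapsto(\Psi(\theta_0)k,\mathcal H_k)$ acts between spaces of dimension five. It is bijective if the functions
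$$1,\quad x,\quad x^2,\quad\cosh^2(h+\beta x),\quad g(x)=\tfrac x4\cosh^2(h+\beta x)-\tfrac12\sinh(2h+2\beta x)$$
are linearly independent on $\{0,\pm2,\pm4\}$. At $h=0$ and $\beta>0$, the three even functions are independent because $\sinh^24\beta\ne4\sinh^22\beta$. The two odd ones are independent because
$$2g(4)-4g(2)=\frac{(y-1)^2(y+2)}{2y^2}\neq0,\qquad y=e^{4\beta}.$$
By analyticity, the map is bijective for almost every $\theta_0$. Then $k\mapsto\mathcal H_k$ maps $W^0=\ker\Psi(\theta_0)$ bijectively onto the symmetric $2\times2$ matrices. We check (A4) with $d/q=5/2$.

* If $\dim W=1$, then $o_1(W)\le1$.
* Let $\dim W\in\{2,3\}$ and $\dim(W\cap W^0)\ge2$. For independent $k,k'$ in this intersection, $\det(\mathcal H_kv,\mathcal H_{k'}v)$ is, up to a constant factor, the Jacobian of two nonproportional binary quadratic forms. It is not identically zero, so $o_2(W)\le2$.
* Let $\dim(W\cap W^0)\le1$. Then $o_1(W)=0$ if $\dim W=2$, and $o_2(W)=0$ if $\dim W=3$.
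* If $\dim W\ge4$, then either $o_2(W)=0$ or $W\supset W^0$. In the second case take $k\in W\setminus W^0$, and $k'\in W^0$ with $\mathcal H_{k'}=\mathrm{Id}$. This gives $o_2(W)\le1$.

In every case $e(W)\ge0$.

It follows that each rational $W$ with $0<\dim W<5$ has a minor of some size $i\ge\frac25\dim W$ that is not identically zero. The inequality is strict, since $\frac25\dim W$ is not an integer. Off the zero set of that minor, $e(W)>0$. There are countably many rational $W$, so (A5) holds almost everywhere.

Finally, $o_i(W^0)\ge i$ gives $e(W^0)\le0$. So $W^0$ is not rational under (A5), and $B\ne0$. Theorem 1 gives (c), and its part (ii) gives the last assertion. ∎

## 7. Discussion

For an MPLE with a smooth density, the existing theory bounds the tolerance only from above. For the inefficient discrete MPLEs considered here there is also a lower bound. Its order depends on the number of counts in the pseudo-likelihood and, as Theorem 2 shows, it can depend on the arithmetic of the true parameter. Below it, the fine digits of the MPLE carry information that its normal approximation ignores.

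Some cases are not covered. The number of counts is fixed, and (A4) is assumed throughout. For $q\ge2$ we have not described the intermediate phases when (A5) fails. For $q=1$ and $\mathcal R\ne\{0,d\}$, we have not identified the limits at the exact boundary orders $n^{-(j+1)/2}$ with $j\in\mathcal R$, $j\ge1$.

## Appendix A. Limit at the threshold

**Proposition 1.** *Let $q=1$, and let $\Psi$ be analytic with nonvanishing Wronskian on an open interval. For almost every $\theta_0$ in this interval, the following holds. If (A1)–(A3) are satisfied and $\epsilon_n/\epsilon_n^*\to c\in(0,\infty)$, then $\Pi_n$ converges in distribution to $\mathcal M(\Gamma_{\Lambda,Y})$. Here $Y$ is standard normal, and $\Lambda$ is an independent Haar-distributed lattice of covolume $|\det J|/c$.*

*Proof.* Let $\Phi(\theta)$ be the Wronskian matrix of $\Psi$, with its last row rescaled so that its determinant is one. Put $a(L)=\operatorname{diag}(L^{d-1},L^{-1},\dots,L^{-1})$.

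By Shah and Yang (2018, Theorem 1.4), for almost every $\theta_0$, the lattice $a(L)\Phi(\theta_0+s/L)\mathbb Z^d$ tends in distribution to the Haar law as $L\to\infty$, when $s$ is uniform on any bounded open interval containing $0$. By linearity and approximation, $s$ may have any density.

Expressing the rows of $C$ in terms of those of $\Phi$ gives
$$G_n(s,\eta_n)=(g+o(1))\,a(\sqrt n)\,\Phi(\theta_0+s/\sqrt n),$$
where $g$ is a fixed matrix with $|\det g|=|\det J|/c$. So $\Lambda_n(s,\eta_n)$ tends in distribution to $\Lambda$ when $s$ has a fixed density.

We may assume (A5), which excludes only countably many $\theta_0$. Let $\eta=n^{1/4}\eta_n^*$ and $S_n'=S_n+\eta\omega$, with $\omega$ as in Lemma 4. Let $f\ge0$ be continuous with compact support. By (A2), the measure $\mathbb E[f(Z_n);S_n'\in ds]$ is within $o(1)$ of the measure with density
$$p_n(s)=\frac1{2\eta n^{d/2}}\sum_z(f\phi_{0,\Sigma})(z)\,\mathbf 1\{|s_n(z)-s|\le\eta\}.$$
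By (2), this is a Riemann sum over a translate of $\Lambda_n(s,\eta)$. By Lemma 3(c), it converges in measure to
$$p(s)=|\det J|^{-1}\int(f\phi_{0,\Sigma})(J^{-1}(s,y))\,dy .$$
Also $\int p_n\to\int p$, so $p_n\to p$ in $L^1$.

Hence $\Lambda_n(S_n',\eta_n)$ and $Z_n$ converge jointly to independent limits. By (10), $S_n'$ may be replaced by $S_n$. A Haar lattice almost surely has no point with $|\xi|=1$, so Lemmas 1 and 2 conclude. ∎

## Appendix B. Assumptions (A1)–(A3) for the Ising model

*The counts.* For $\ell\ge5$, the changes in the count vector caused by single spin flips generate a group that does not depend on $\ell$. All values of the count vector lie in one coset of this group.

The group has rank $d$. To see this, let $b$ be the number of disagreeing edges, and let $a_j$ be the number of sites with exactly $j$ negative neighbors. The vector $(b,a_1,\dots,a_4)$ is an invertible affine function of the five counts, and it vanishes at the all-plus configuration. Five configurations give independent vectors:

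| Negative sites | $(b,a_1,a_2,a_3,a_4)$ |
|---|---|
| one site | $(4,4,0,0,0)$ |
| two adjacent sites | $(6,8,0,0,0)$ |
| two opposite neighbors of a site | $(8,6,1,0,0)$ |
| three neighbors of a site | $(*,*,*,1,0)$ |
| four neighbors of a site | $(*,*,*,*,1)$ |

The case $d=3$ follows by projection. Let $N_n$ be the coordinates, in a basis of this group, of the count vector minus its all-plus value. Let $m_n=\mathbb E_{\theta_0}N_n$. The canonical statistic is $TN_n$ plus a constant.

*Central limit theorem.* For $\beta<\beta_c$ and any field, the difference between the means of the central spin of a box of radius $m$, under plus and under minus boundary conditions, is at most $Ke^{-\gamma m}$. This is Corollary 1.6 of Ding et al. (2023), which rests on Aizenman et al. (1987). By Griffiths' inequality, the bound is uniform near $\theta_0$.

By monotone coupling, bounded functions of two sets of at most $p$ spins, at distance $m$ from each other, then have covariance $O_p(e^{-\gamma m})$. In particular, expectations of local functions converge, and $n^{-1}\operatorname{Cov}_{\theta_0}(N_n)$ converges to some $\Sigma$.

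The joint cumulant of $p$ local terms is $O_p(e^{-\gamma m})$ when their sites split into two groups at distance $m$. The number of $p$-tuples whose widest split has distance $m$ is $O_p(n(m+1)^{2p-2})$. Here the subscript $p$ indicates constants depending on $p$. So the cumulants of $N_n$ of each order are $O(n)$, uniformly near $\theta_0$.

In an exponential family, derivatives of cumulants are cumulants of the next order. Under $\theta_0+u/\sqrt n$, the mean of $Z_n$ therefore tends to $\Sigma T'u$, its covariance tends to $\Sigma$, and its higher cumulants tend to zero. Thus $Z_n$ converges in distribution to $\mathcal N(Du,\Sigma)$, with $D=\Sigma T'$.

*Local limit theorem.* We use conditioning and smoothing, in the spirit of Dobrushin and Tirozzi (1977) and Röllin and Ross (2015). Take $\lfloor\ell/5\rfloor^2$ disjoint $5\times5$ blocks. Any pattern on a block has conditional probability bounded below given the other spins, uniformly on $\Theta$. So it occurs in at least $\gamma n$ blocks, except with probability $Ke^{-\gamma n}$.

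Given all spins except the block centers, the centers are independent and contribute additively to $N_n$. For each flip increment $k$, the conditional law of $N_n$ thus has, outside the exceptional event, a convolution factor $k\cdot\mathrm{Bin}(m,p)$. Here $m\ge\gamma n$ and $p$ is bounded away from $0$ and $1$. A unit shift changes such a binomial law by $O(n^{-1/2})$. Since the increments generate $\mathbb Z^d$,
$$\|\mathrm{law}(N_n+k)-\mathrm{law}(N_n)\|\le K|k|/\sqrt n\qquad(k\in\mathbb Z^d).$$

Let $p_n$ be the density obtained by spreading each atom of $Z_n$ over its grid cell. Then
$$\|p_n(\cdot+y)-p_n\|_1\le K(|y|+n^{-1/2}).$$
This bound passes to the weak limit, so $\Sigma$ is nonsingular. It also shows that convolving $p_n$ with $\phi_{0,\delta^2\mathrm{Id}}$ changes it by at most $K(\delta+n^{-1/2})$ in $L^1$. For fixed $\delta$, the convolution converges in $L^1$, by weak convergence and Scheffé's lemma. Letting $\delta\to0$ gives $p_n\to\phi_{Du,\Sigma}$ in $L^1$, which yields the limit in (A2).

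*The pseudo-score.* Take $F_n(\theta)=\mathbb E_{\theta_0}U_n(\theta)/n$. Each value of $x$ has a positive limiting frequency. So $\nabla F_n$ converges locally uniformly and $H$ is positive definite. Concavity of (14) identifies the MPLE with the local root.

The identity $\mathbb E_\theta U_n(\theta)=0$ gives $F_n(\theta_0)=0$. Differentiating it at $\theta_0$ gives $\Psi(\theta_0)D=H$. This completes (A1) and (A2).

*Tails.* Split the sites into five sets without adjacent sites. Given the other spins, the pseudo-score terms at $\theta$ within each set are independent, bounded and centered under $P_\theta$. Hoeffding's inequality gives
$$P_\theta(|U_n(\theta)|>y\sqrt n)\le Ke^{-\gamma y^2}.$$
Except with probability $Ke^{-\gamma n}$, every $n_x$ is at least $\gamma n$, and then $-\nabla U_n\ge\gamma n\,\mathrm{Id}$ on $\Theta$. If also $|S_n|\le R$, the MPLE is interior, so $|U_n(\theta)|\ge\gamma n|\theta-\hat\theta|$. For $\sqrt n|\theta-\theta_0|\ge2R$ we conclude that
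$$P_\theta(|S_n|\le R)\le Ke^{-\gamma n|\theta-\theta_0|^2}+Ke^{-\gamma n}.$$
This proves (A3). ∎
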